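# Necessary and Sufficient Conditions for Bayesian Recovery of Spatial Disease Clusters on Growing Maps

Claude

*Autonomous unpublished manuscript*

SUMMARY. The posterior distribution in the disease clustering model of Gangnon and Clayton (2000) is known to be consistent when the map is fixed and every cell population tends to infinity. We let the number of cells $N$ grow and allow the number of clusters to grow with it. We assume a regular planar map, comparable cell populations of order $n$ above a fixed constant, and regularly shaped true components with at least $N^\delta$ cells and well-separated rates. The prior charges each cluster an amount $\alpha$ plus a sufficiently large multiple of its perimeter. We prove that the posterior for the number of clusters is consistent if and only if $Ne^{-\alpha}\min\{1,(\log N/n)^{1/2}\}\to0$. When this quantity is bounded, the number of false clusters is asymptotically Poisson given the choice of background. Thus $\alpha=2\log N$ suffices even with bounded cell populations. If no border cell disconnects its component, we also obtain a necessary and sufficient condition for concentration on the true partition and, when $n\to\infty$, an asymptotic formula for its posterior probability. For fixed $\alpha$, the condition is that the total population grow faster than $N^3\log N$.

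KEY WORDS: Disease clustering; Markov connected component field; Peierls argument; Poisson limit; Posterior consistency; Spatial partition.

## 1. Introduction

Disease counts are commonly reported for many small administrative cells. An investigator wishes to know how many areas of unusual risk there are and which cells belong to them. Gangnon and Clayton (2000) addressed both questions by placing a Markov connected component field (MCCF) prior (Møller and Waagepetersen, 1998) on connected partitions of the cells. Their Theorem 2 shows that the posterior concentrates on the true partition and gives the limiting probability of each choice of background. It holds the map fixed while all cell populations tend to infinity, as does the later result of Pan, Hu, and Shen (2020) for spatial panel data.

Several authors have since considered growing maps. Aue and Lee (2011) proved consistency of minimum description length segmentation with fixed regions, and Yu, Madrid Padilla, and Rinaldo (2022) bounded the localization error of penalized least squares on graphs. The closest Bayesian work is that of Huang and Sang (2025), who proved that a spanning tree prior on blocks of observations recovers a possibly growing number of clusters and approximately recovers their boundaries. Their penalty per cluster must grow at least as a power of the sample size. Huang, Peng, and Sang (2026) made that approach adaptive to the number of clusters, and Bhattacharyya and Sang (2026) extended it to Bregman losses.

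These consistency results give sufficient conditions. They do not identify the smallest adequate penalty, nor do they describe the posterior at the point where consistency is lost. In this paper, we answer both questions for the Gangnon–Clayton model, under the regularity conditions of Section 2. To our knowledge, these are the first necessary and sufficient conditions and the first limit laws for this posterior on a growing map. Our result on the number of clusters does not require the cell populations to grow. The papers above use other priors, losses, and sampling schemes, so our theorems do not contain theirs.

Related phenomena are known elsewhere. Johnson and Rossell (2012) showed that variable selection with local priors can fail once the number of covariates exceeds about the square root of the sample size, and Yang and Womack (2019) studied heavy-tailed sums of Bayes factors. In network models, exact recovery is governed by single-vertex errors and a Poisson Chernoff exponent (Abbe and Sandon, 2015). Our proofs combine the contour argument of Peierls (1936) with fractional moments, as used for posteriors by Walker (2004), and with the characterization of the Poisson law used by Chen (1975).

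In Section 2, we give the model and assumptions. We describe the results in Section 3 and apply them to square grids in Section 4. Section 5 discusses their limitations. Formal statements and proofs are in the Appendix.

## 2. Statistical Model

Cell $i=1,\dots,N$ has population $n_i$ and an independent count $O_i\sim\text{Poisson}(n_ir_i)$. For a set of cells $A$, let $O_A$ and $n_A$ be the corresponding totals. A cluster model $\mathbf c$ divides the cells into $k+1$ connected components, namely a background and $k$ clusters. Each component has one rate. The rates are a priori independent, with a fixed gamma density $g_0$ for the background and a fixed gamma density $g$ for the clusters. We write $G$ for the distribution with density $g$ and $\Pi$ for the posterior.

The *true components* are the maximal connected sets on which $r_i$ is constant. There are $k_0+1$ of them, and true component $R$ has rate $\lambda_R$. A *border cell* is one adjacent to a different true component. Let $\mathbf c_B$ be the true partition with the true component $B$ as background, and let $\mathcal M$ be the set of these minimal valid models. For a fixed map, Gangnon and Clayton proved that $\Pi(\mathcal M)\to1$ and $\Pi(\mathbf c_B)\to\pi_B$, where, for prior $p$,
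$$\pi_B\propto p(\mathbf c_B)\,g_0(\lambda_B)/g(\lambda_B),\qquad \textstyle\sum_B\pi_B=1 .$$

### 2.1 *Growing Maps*

We let $N\to\infty$. The map, populations, rates, and $k_0$ may all vary with $N$, while $K\ge2$ and $\delta\in(0,1)$ are fixed. Distances are measured in the adjacency graph of the cells. The perimeter $P(A)$ is the total length of those sides of cells in $A$ that are not shared with another cell of $A$.

**(A1)** The graph is connected and planar, with at most $K$ edges around each bounded face. Each cell has at most $K$ sides, with lengths in $[1,K]$. It shares one side with each neighbor, and any other side lies on the outline of the map. Always $|A|\le KP(A)^2$, and at most $Kx^2$ cells lie within distance $x\ge1$ of any cell.

**(A2)** For some $n$, we have $n\le n_i\le Kn$ and $1/K\le r_i\le K$ for all $i$.

**(A3)** Every true component has $|R|\ge N^\delta$ and $P(R)\le K|R|^{1/2}$. If $A\subset R$ and $|A|\le|R|/2$, then $P(A)$ is at most $K$ times the number of edges between $A$ and $R\setminus A$.

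**(A4)** Every cell outside $R$ and within distance $\delta P(R)$ of $R$ has $|r_i-\lambda_R|\ge\delta$.

Condition (A3) excludes narrow necks and very long outlines. Condition (A4) permits equal rates in components that are far apart.

### 2.2 *Prior for Cluster Models*

The MCCF prior is $p(\mathbf c)\propto\exp\{-\sum_D S(D)\}$, where the sum is over the clusters of $\mathbf c$.

**(A5)** $S(D)=\alpha+\beta P(D)+S_0(D)$, where $\beta$ is fixed, $0\le\alpha\le N^{\delta/3}$, $|S_0(D)|\le K$, and $|S_0(D\cup\{i\})-S_0(D)|\le K|D|^{-\delta}$.

The term $S_0$ accommodates a bounded shape score. We take $\beta\ge\beta_0$ and $n\ge n_0$ for constants that do not depend on $N$. Gangnon and Clayton also place a point mass on the null model. The final remark of the Appendix shows that this changes nothing when $k_0\ge1$.

## 3. Posterior Behavior

### 3.1 *False Clusters*

Put $L=\log N$ and
$$\rho=\min\{1,(L/n)^{1/2}\},\qquad \Phi=Ne^{-\alpha}\rho .$$
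Theorem 1 states that the posterior for $k$ is consistent exactly when $\Phi\to0$.

To describe the limit law, call a nonempty $F\subset R$ a *fragment* of the true component $R$ if $F$ and $R\setminus F$ are connected and $|F|\le|R|/2$. Let $h_{BF}$ be the prior odds, relative to $\mathbf c_B$, of the model obtained by making $F$ a new cluster. With $\mathrm{KL}(\theta,\lambda)=\theta\log(\theta/\lambda)-\theta+\lambda$, set
$$G_F=G\{\theta:n_F\mathrm{KL}(\theta,\lambda_R)\le L\},\qquad \Phi_B=\sum_Fh_{BF}G_F ,$$
where the sum is over all fragments. Thus $\Phi_B$ is the total prior odds of clusters whose rates are too close to their surroundings to be ruled out. It has the same order as $\Phi$. For bounded $\Phi$ and background $B$, the number of false clusters is asymptotically Poisson with mean $\Phi_B$.

### 3.2 *Border Errors*

A *transfer* $(i,R)$ moves a cell $i\notin R$ into an adjacent true component $R$. Define the Chernoff exponent and a second index by
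$$I(r,\lambda)=\max_{0\le s\le1}\{(1-s)r+s\lambda-r^{1-s}\lambda^s\},\qquad \Theta=n^{-1/2}\sum_{(i,R)}e^{-n_iI(r_i,\lambda_R)} .$$
For exact recovery we add one condition.

**(A6)** Removing any one border cell leaves its true component connected.

Theorem 2 states that $\Pi(\mathcal M)\to1$ exactly when $\Phi+\Theta\to0$. When $n\to\infty$, it also gives an asymptotic formula for each $\Pi(\mathbf c_B)$, which reduces to $\pi_B$ in the consistent case. Theorem 3 shows that no procedure can dispense with the condition $\Theta\to0$ if it must also succeed when border cells change sides.

## 4. Example: Square Grids

A square grid satisfies (A1). Tile it with $m\times m$ squares, where $m^2\ge N^\delta$ and $\delta\le1/4$. Assign four rates, pairwise at least $\delta$ apart, with period two in each direction. There can then be of order $N^{1-\delta}$ clusters, and (A4) and (A6) hold.

To check (A3), let $e$ edges join $A$ to the rest of its square. If $A$ contains no complete row or column, every row or column meeting $A$ contributes to $e$, so $P(A)\le3e$. If it contains a complete row, at least $m/2$ columns contribute, so $P(A)\le e+4m\le9e$. A complete column is treated in the same way.

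Another example is a square cluster strictly inside a square region, with the geometry fixed as the grid is refined. Here (A3) follows from the trace and relative isoperimetric inequalities for Lipschitz domains (Ambrosio, Fusco, and Pallara, 2000, Chapter 3). Suppose that all populations equal $n$, that there are $M$ border cells, and that $I$ is the exponent of the two rates. For $\beta\ge\beta_0$ and $n\ge n_0$, the theorems give the following.

1. For fixed $\alpha$, the posterior recovers $k_0$, or the partition, if and only if $n/(N^2\log N)\to\infty$.
2. For $\alpha=2\log N$, it recovers $k_0$ even when $n$ is constant.
3. For $\alpha=2\log N$, it recovers the partition if and only if $nI-\log M+\frac12\log\log M\to\infty$.

## 5. Conclusions

On the maps considered here, a prior that ignores the number of cells needs a total population of larger order than $N^3\log N$. Adding $2\log N$ to each cluster score removes this requirement, and the only remaining obstacle to exact recovery is the classification of single border cells.

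The constants $\beta_0$ and $n_0$ are not sharp, and we make no claim for data with about one case per cell. We do not cover true clusters of bounded size or true borders that cut through cells. Finally, the results concern the exact posterior, not a search-based approximation to it.

## APPENDIX

### *Asymptotic Results*

Throughout, $N$ is sufficiently large, and limits of random quantities are in probability under the true rates. The positive constants $C$ and $\epsilon$ may change from line to line. In Lemmas 1–3, they depend only on $K$, $\delta$, and the gamma priors. Elsewhere they may also depend on $\beta$ and on a bound for $\Phi$. Let $b(\mathbf c)$ be the true component sharing the most cells with the background of $\mathbf c$, with ties broken by a fixed rule.

THEOREM 1: *There is a $\beta_0$, depending only on $K$, $\delta$, and the gamma priors, and for each $\beta\ge\beta_0$ an $n_0$, such that the following hold under* (A1)–(A5) *with $n\ge n_0$.*

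(i) *Suppose $\Phi$ is bounded. With posterior probability tending to one, the model consists of one principal component for each true component, one of them the background, and of further clusters that are fragments with at most $CL^2$ cells. Any cell in a principal component other than its own is within distance $CL/n$ of a border cell.*

(ii) *Suppose $\Phi$ is bounded. Then*
$$\sum_B\sum_{j\ge0}\Big|\Pi(b=B,\ k=k_0+j)-\Pi(b=B)\,e^{-\Phi_B}\frac{\Phi_B^j}{j!}\Big|\to0 .$$

(iii) *$\Pi(k=k_0)\to1$ if and only if $\Phi\to0$, and $\Pi(k=k_0)\to0$ if and only if $\Phi\to\infty$.*

To prove Theorem 1, we divide the errors of a model into connected clumps and bound the posterior probability of each clump separately. This requires four lemmas and some terminology.

A *state* is a model together with its rates. Its *pieces* are the connected components of the sets $D\cap R$, where $D$ is a component of the model and $R$ is a true component. A piece with more than half the cells of $R$ is the *core* of $R$. For a constant $\kappa_1$ chosen in Lemma 3, define the window
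$$J_R=\{\theta:|\log(\theta/\lambda_R)|\le u_R\},\qquad u_R^2=\kappa_1P(R)/n_R .$$
By (A3), $nu_R^2=O(N^{-\delta/2})$.

Call $R$ *sound* if it has a core, and the component containing that core has its rate in $J_R$ and lies within distance $\delta P(R)/3$ of $R$. That component is then the *principal component* of $R$. Otherwise $R$ is *damaged*. By (A4), no component is principal for two true components. Components that are not principal are *free*.

A *clump* $\Gamma$ is a connected component of the set of cells outside the cores of sound components. Each free component and each damaged true component lies within one clump. A cell in a principal component other than its own is *foreign*. If a cell of $\Gamma$ is in the principal component of $R$, follow a path in that component to the core. The last cell before the core is a foreign border cell in $\Gamma$, which we call a *root*.

The *pattern* $\gamma$ of a clump records $\Gamma$, its free components, the principal component of each remaining cell, and which of its free components, if any, is the background. An edge is *new* if it lies within a true component but joins two components of the model. It is *erased* if it joins two true components but lies within a component of the model. For a pattern, define:

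- $f$, the number of its free components;
- $m$ and $d$, the number and total perimeter of the damaged components in $\Gamma$;
- $\ell$, the number of new edges with an end in $\Gamma$;
- $y$, the number of erased edges with an end in $\Gamma$ plus the number of foreign cells in $\Gamma$.

LEMMA 1: (i) *At most $C^x$ fragments with perimeter at most $x$ contain a given cell, and every cell lies in a fragment with perimeter at most $K^2$.* (ii) *If a fragment $F$ contains no border cell, any two cells adjacent to $F$ are joined by a path outside $F$ that stays within distance $K$ of $F$.*

*Proof.* A cut of the map with two connected sides is a cycle in the dual graph. Trace this cycle in both directions from a given edge until it closes or reaches the outer face. This shows that at most $C^x$ such cuts with at most $x$ edges contain that edge.

For a fragment $F$ of $R$, let $T$ be the component of the complement of $F$ that contains $R\setminus F$. The edges leaving $T$ form such a cut, they all meet $F$, and $F=R\setminus T$. If $i\in F$ and $P(F)\le x$, the cut passes within distance $Kx^2$ of $i$. The count follows from (A1).

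Next, $R\setminus\{i\}$ has at most $K$ components, and by (A3) those with at most $|R|/2$ cells have bounded size. So one has more than $|R|/2$ cells, and its complement in $R$ is the required fragment.

In (ii), the complement of $F$ in the map is connected, so the edges leaving $F$ form a dual cycle. The outer ends of consecutive edges are joined outside $F$ along the boundary of their common face. At most one of these faces is unbounded, and omitting it still leaves all outer ends joined. ∎

LEMMA 2: *Every pattern has $P(\Gamma)\le K\ell+d$. There is a constant $\kappa$, depending only on $K$, such that for every cell $i$,*
$$\sum_{\gamma:\,i\in\Gamma}|\Gamma|^{-f/2}e^{-\kappa(\ell+d)}\le1 .$$

*Proof.* Call the connected components of the sets $\Gamma\cap R$ *blocks*. A block is either a damaged component or a component of a sound $R$ minus its core. In the second case it is a fragment, and all its edges to the rest of $R$ are new. So the total perimeter $q$ of the blocks satisfies $P(\Gamma)\le q\le K\ell+d$.

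By Lemma 1, choose $\kappa_0$ so that $\sum_{E\ni i}(2e^{-\kappa_0})^{P(E)}\le1$, where $E$ ranges over fragments and true components. A clump can be explored as a tree of blocks, each edge leaving a block being either unused or the start of a subtree. Let $U_h$ be the maximum over $i$ of the sum of $e^{-\kappa_0q}$ over trees of depth at most $h$ that start at $i$. Then
$$U_{h+1}\le\max_i\sum_{E\ni i}e^{-\kappa_0P(E)}(1+U_h)^{P(E)},$$
so $U_h\le1$ by induction. Hence $\sum_{\Gamma\ni i}e^{-\kappa_0q}\le1$.

Now fix $\Gamma$. If $A\subset\Gamma\cap R$ is a piece and $R\setminus A$ has a component $T$ with $|T|\ge|R|/2$, call the fragment $R\setminus T$ the *shadow* of $A$. All edges between the shadow and $T$ are new edges at $A$, so the shadows have total perimeter $q'\le2K\ell$.

Conversely, let a new edge at $\Gamma$ join pieces $A$ and $A'$. Let $T\supset A'$ and $T'\supset A$ be components of $R\setminus A$ and $R\setminus A'$, respectively. Since $R\setminus T\subset T'$, one of $T,T'$ has at least $|R|/2$ cells, and the edge leaves the corresponding shadow. This cannot be the shadow of a core, so it belongs to a piece in $\Gamma$. The shadows therefore determine the new edges. Together with the erased edges and the choice of background, they determine $\gamma$.

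There are at most $2^q$ choices of erased edges, $1+|\Gamma|$ choices for the background, and $q$ border cells in $\Gamma$. A piece with no border cell is itself a free component. So at most $f$ shadows contain no border cell of $\Gamma$, and each of these contains some cell of $\Gamma$. Summing over sets of shadows gives
$$\sum_{\gamma\text{ on }\Gamma}|\Gamma|^{-f/2}e^{-\kappa_0q'}\le2^q(1+|\Gamma|)\exp\big(q+|\Gamma|\cdot|\Gamma|^{-1/2}\big)\le e^{Cq},$$
because $|\Gamma|\le Kq^2$. Take $\kappa$ so that $\kappa(\ell+d)\ge\kappa_0q'+(C+\kappa_0)q$. ∎

For the probabilistic bounds, write $\mathcal L_A(\theta)=\theta^{O_A}e^{-n_A\theta}$. For $A\subset R$, put
$$Y_A=n_A\mathrm{KL}(O_A/n_A,\lambda_R),\qquad \mu_A=\int\frac{\mathcal L_A(\theta)}{\mathcal L_A(\lambda_R)}\,g(\theta)\,d\theta\le e^{Y_A}.$$
Chernoff's bound gives $\Pr(Y_A>x)\le2e^{-x}$. Let $\mathcal E$ be the event that $Y_A\le2L$ for every single cell and every true component $A$. Then $\Pr(\mathcal E)\ge1-4/N$, and on $\mathcal E$ these sets satisfy $|O_A-n_A\lambda_R|\le C\{(n_AL)^{1/2}+L\}$.

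Let $\mathrm{Po}(t;a)$ be the Poisson probability of $t$ at mean $a$. By Stirling's formula,
$$\int\mathrm{Po}(t;v\theta)g(\theta)\,d\theta\sim g(t/v)/v\qquad(v\to\infty),\tag{1}$$
uniformly for $t/v$ in compact subsets of $(0,\infty)$. In that range, $\mu_A\asymp n_A^{-1/2}e^{Y_A}$. In particular, on $\mathcal E$ and uniformly in $R$, we have $\mu_R\ge\epsilon n_R^{-1/2}$, and replacing $g$ by $g_0$ multiplies $\mu_R$ by $\{1+o(1)\}g_0(\lambda_R)/g(\lambda_R)$.

LEMMA 3: *Suppose $\Phi$ is bounded. For suitable $\kappa_1$, $\beta_0$, and $n_0$, each pattern has a random variable $W_\gamma$ such that, on $\mathcal E$, its posterior probability of occurring is at most $W_\gamma$, and the following hold.*

(i) *For $s=1-\delta/4$,*
$$\mathrm EW_\gamma^s\le\{(1+\Phi)/N\}^{sf}\exp\{-(\kappa+1)(\ell+d)-\epsilon ny\}.$$

(ii) *Suppose $f=m=0$, there are at least two foreign cells, and $i$ is a root in the principal component of $R$. If $s$ is the maximizer in $I(r_i,\lambda_R)$, then*
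$$\mathrm EW_\gamma^s\le\exp\{-n_iI(r_i,\lambda_R)-\epsilon n-\kappa\ell\}.$$

*Proof.* By compactness, all these values of $s$ lie in an interval $[s_0,1-s_0]$ with $s_0>0$ depending only on $K$ and $\delta$. The constants $C$ and $\epsilon$ below do not depend on $\kappa_1$ or $\beta$.

*Step 1: repairing the clump.* Given a state containing $\gamma$, make each damaged $R\subset\Gamma$ a component. Return every other cell of $\Gamma$ to its own principal component. The result $\mathbf c'$ has connected components, because blocks adjoin their cores and the other clumps are untouched. Principal components and components outside $\Gamma$ keep their rates.

Call a side of a cell *old* if it is counted in the perimeter of that cell's true component. If the background is a free component $D_0$ of $\gamma$, choose the true component $B$ for which $D_0\cap B$ has the greatest length of old sides. Make the component containing $D_0\cap B$ the background of $\mathbf c'$, and let $\varphi$ be the length of the old sides of $D_0\setminus B$. Otherwise keep the background and put $\varphi=0$. Given $\gamma$, the map $\mathbf c\mapsto\mathbf c'$ is injective.

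Compare the sides counted in cluster perimeters. Each new edge gives at least one side counted in $\mathbf c$ and none in $\mathbf c'$. A side counted only in $\mathbf c'$ lies on an erased edge or is an old side of a cell that leaves the background. Such a cell is foreign or belongs to $D_0\setminus B$. By Lemma 2, at most $C(\ell+d)$ components are affected. Hence
$$p(\mathbf c)/p(\mathbf c')\le Q:=\exp\{-\alpha(f-m)-\beta\ell+C\beta(y+\varphi)+C(\ell+d)\}.$$

For $i\in\Gamma$, let $t_i$ be its rate in the original state. Let $t_i'$ be the rate of its own principal component if its true component is sound, and $t_i'=r_i$ otherwise. Integrate out the rates of the restored components, using $\mu_R\ge\epsilon n_R^{-1/2}$. After enlarging $C$, injectivity shows that we may take
$$W_\gamma=Q\prod_{R\subset\Gamma}n_R^{1/2}\ \sup\int\prod_{i\in\Gamma}\frac{\mathcal L_i(t_i)}{\mathcal L_i(t_i')} .$$
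The supremum is over the windows of the sound components that meet or adjoin $\Gamma$. The integral is against the gamma priors of the free components, restricted to rates that make every true component $R\subset\Gamma$ damaged.

*Step 2: discretizing the rates.* For a free component $D$, divide the rate axis at the points $j^2/n_D$, $j=0,1,\dots$. Keep the intervals that meet the range of integration. Since $\mathrm{KL}(a,a')\le2(\sqrt{a'}-\sqrt a)^2$ for $a'\ge a$, the maximum of $\mathcal L_D$ on an interval is at most $e^2$ times its larger endpoint value.

For a sound $R$, let $\ell_R$ count the new edges of $\gamma$ in $R$. By (A1) and (A3),
$$n|\Gamma\cap R|u_R^2\le\kappa_1K|\Gamma\cap R|^{1/2}\le C\kappa_1\ell_R .\tag{2}$$
Consider the logarithm of the integrand as a function of the log rate of $R$. Its second derivative is bounded in absolute value by $Cn(|\Gamma\cap R|+y_R)$, where $y_R$ counts the foreign cells of $\Gamma$ assigned to $R$. By (2), replacing all windows by their endpoints costs a factor of at most $e^{C\kappa_1\ell+y}$.

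Thus $W_\gamma$ is bounded by a sum over choices of endpoints. Because $s<1$, we may raise this sum to the power $s$ term by term.

*Step 3: the expectation of one term.* Fix the endpoints and put $H=\sum_{i\in\Gamma}n_i(\sqrt{t_i}-\sqrt{r_i})^2$. The Poisson generating function gives, with subscripts omitted on $t$ and $t'$,
$$\frac1{n_i}\log\mathrm E\Big\{\frac{\mathcal L_i(t)}{\mathcal L_i(t')}\Big\}^s=-\{(1-s)t'+st-t'^{\,1-s}t^s\}+(r_i-t')\{(t/t')^s-1\}.\tag{3}$$
Let $\Delta=|\sqrt t-\sqrt{t'}|$. By the weighted arithmetic–geometric mean inequality, the first braced expression is at least $s_0\Delta^2$. The last term is at most $Cu_R(\Delta+\Delta^2)$ for a cell of a sound $R$, and is zero for a cell of a damaged one. Using (2), the product over $\Gamma$ therefore has $s$th moment at most $\exp(-\epsilon H+C\kappa_1\ell)$.

*Step 4: geometry.* Call $i\in\Gamma$ *mismatched* if $|t_i-r_i|>\delta/3$, and let $z$ count these cells. Then $H\ge\epsilon nz$. We claim that
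$$y+\varphi\le Cz,\qquad d\le C(\ell+z+H/\kappa_1).\tag{4}$$
By (A4), every foreign cell is mismatched, as is at least one end of every erased edge. This bounds $y$.

Let $D$ be a free component with rate $t$, and call $R$ *matched* if $|\lambda_R-t|\le\delta/3$. Suppose $D$ meets a matched $R$ and extends farther than $\delta P(R)/3$ from it. Being connected, $D$ contains cells at every distance $1,\dots,\lfloor\delta P(R)/3\rfloor$ from $R$. By (A4), these cells are mismatched, and the cells obtained from different matched components are distinct. So the total perimeter of all such $R$ is at most $C$ times the number of mismatched cells of $D$. Call this the *collar bound*.

If $D_0$ meets two or more matched components, the collar bound applies to all of them, and $\varphi\le Cz$. If it meets at most one, all its cells outside that one are mismatched, and the choice of $B$ again gives $\varphi\le Cz$.

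Now let $R\subset\Gamma$ be damaged. There are four cases.

- If $R$ has no core, applying (A3) to each piece bounds $P(R)$ by $2K$ times the number of new edges in $R$.
- If its core is mismatched, that core contributes at least $|R|/2\ge P(R)$ to $z$. In the remaining cases the core lies in a free component $D$ for which $R$ is matched.
- If $D$ extends farther than $\delta P(R)/3$ from $R$, the collar bound applies.
- Otherwise the rate of $D$ before discretization was outside $J_R$. Since $n_Du_R^2\to\infty$, the endpoint satisfies $|\sqrt t-\sqrt{\lambda_R}|\ge\epsilon u_R$. The core then contributes at least $\epsilon\kappa_1P(R)$ to $H$.

This proves (4).

*Step 5: summation.* Reserve half of the term $\epsilon H$ from Step 3. A free component $D$ with rate $j^2/n_D$ contributes at least $(j-j_D)^2$ to $H$, where $j_D/\sqrt{n_D}$ is the population-weighted mean of $\sqrt{r_i}$ over $D$. Intervals with an endpoint in $[1/(4K),4K]$ have prior probability at most $Cn_D^{-1/2}$. All other endpoints have $|j-j_D|\ge\epsilon\sqrt{n_D}$. The sum over endpoints therefore contributes at most $Cn^{-s/2}$ for each free component.

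Let $C_1$ be any prescribed constant. By (4) and $H\ge\epsilon nz$, we can choose $\kappa_1$, then $\beta_0$, and then $n_0$ so large that
$$-s\beta\ell+C\kappa_1\ell+C\beta(y+\varphi)-\epsilon H/2\le-C_1(\ell+d)-y\log n-\epsilon'ny ,\tag{5}$$
where $\epsilon'>0$ is a fixed multiple of $\epsilon$. Apart from $e^{C(\ell+d)}$, the only remaining factor is at most the $s$th power of
$$(e^{-\alpha}n^{-1/2})^{f-m}(KN)^{m/2}.$$
A damaged component with no erased edge on its border contains a free component, so $m-f\le2y$. Also $e^{-\alpha}n^{-1/2}\le\Phi/N$. Treating $f\ge m$ and $f<m$ separately, we bound the last display by
$$\{(1+\Phi)/N\}^f\,n^y\,(KN^2e^\alpha)^m .$$
Since $P(R)\ge(N^\delta/K)^{1/2}$, we have $(KN^2e^\alpha)^m\le e^d$. Taking $C_1$ large proves (i).

For (ii), evaluate the factor of cell $i$ directly from (3). Both rates lie in their windows, so this factor is at most $\exp\{-n_iI(r_i,\lambda_R)+C\sqrt n\}$. The other cells contribute at least $\epsilon n(z-1)\ge\epsilon nz/2$ to $H$. Hence (5) still applies with a smaller $\epsilon'$. Since $y\ge1$, the term $C\sqrt n$ is absorbed by enlarging $n_0$. ∎

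Put $h_F=e^{3K-\alpha-\beta P(F)/K}$, so that $h_{BF}\le h_F$ by (A3) and (A5). Let $\mathcal F_x$ be the set of fragments with $P(F)\le x$ and no cell within distance $L^3$ of a border cell. There are at most $\sum_RP(R)\le KN^{1-\delta/2}$ border cells, so
$$\text{at most }CL^6N^{1-\delta/2}\text{ cells lie within distance }L^3\text{ of a border cell.}\tag{6}$$

LEMMA 4: (i) *We have $\epsilon\Phi\le\Phi_B\le C\Phi$. Fragments outside $\mathcal F_x$ contribute at most $\Phi\{Ce^{-x}+o(1)\}$ to $\Phi_B$.*

(ii) *For $x\ge0$, $\mathrm E\big(1_{\mathcal E}\sum_{P(F)>x}h_F\mu_F\big)\le C\Phi e^{-x}$.*

(iii) *If $\Phi$ is bounded and $x$ is fixed, then*
$$\max_{F\in\mathcal F_x}h_F\mu_F\to0,\qquad \max_B\Big|\sum_{F\in\mathcal F_x}h_{BF}(\mu_F-G_F)\Big|\to0 .$$

*Proof.* By Lemma 1, we may take $\beta_0$ so large that $\sum_{F\ni i}h_Fe^{P(F)}\le Ce^{-\alpha}$. Always $G_F\le C\rho$. At least $\epsilon N$ fragments have $P(F)\le K^2$, and these have $G_F\ge\epsilon\rho$ and $h_{BF}\ge\epsilon e^{-\alpha}$. Together with (6), this proves (i).

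Let $M_F$ be the law of the counts in $F$ when their common rate is drawn from $G$. Its density relative to the true law is $\mu_F$. For $i\in F$, (1) gives $M_F(Y_i\le2L)\le C\rho$; this bound is trivial when $n\le CL$. Part (ii) follows.

For (iii), we first show that, uniformly on $\mathcal F_x$ and for fixed $v$ near one,
$$|M_F(Y_F\le vL)-G_F|\le\{\eta(v)+o(1)\}\rho,\qquad \eta(v)\to0\text{ as }v\to1 .\tag{7}$$
It suffices to consider subsequences on which $n/L$ has a limit in $[0,\infty]$.

- If the limit is infinite, (1) gives $M_F(Y_F\le vL)\sim2g(\lambda_R)(2\lambda_RvL/n_F)^{1/2}$, and $G_F$ has the same form with $v=1$.
- If it is positive and finite, the law of $O_F/n_F$ under $M_F$ converges to the continuous law $G$. The event is an interval whose endpoints vary continuously with $v$.
- If it is zero, both probabilities tend to one.

Fix a small $\xi>0$. Since $|\mathcal F_x|=O(N)$, with probability tending to one no $F\in\mathcal F_x$ has $Y_F>(1+\xi)L$. By (7), the terms $h_F\mu_F$ with $|Y_F-L|\le\xi L$ have a total expectation that vanishes as $N\to\infty$ and then $\xi\to0$.

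Each remaining term is at most $CL^{1/2}N^{-\xi}$. For $n\ge L^2$, this follows from $\mu_F\le Cn^{-1/2}e^{Y_F}$. For $n<L^2$, use $\mu_F\le e^{Y_F}$ and $e^{-\alpha}\le\Phi L^{1/2}/N$. This proves the first limit.

The weight $h_{BF}$ depends on $B$ only through whether $F\subset B$. So each sum of the remaining terms is a sum common to all $B$ plus a correction over the fragments of $B$. Each fragment overlaps boundedly many members of $\mathcal F_x$, and disjoint fragments are independent. Hence the variances of the common sum and of all the corrections total $O(L^{1/2}N^{-\xi})$. Chebyshev's inequality and (7), followed by $\xi\to0$, give the second limit. ∎

*Proof of Theorem 1.* Suppose first that $\Phi$ is bounded, and take $s=1-\delta/4$. On $\mathcal E$, a pattern has posterior probability at most $\min(1,W_\gamma)\le W_\gamma^s$. Also $|\Gamma|\le C(\ell+d)^2$, and $\{(1+\Phi)/N\}^s|\Gamma|^{1/2}\le1$. Lemmas 2 and 3 therefore give, for every cell $i$,
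$$\sum_{\gamma:\ i\in\Gamma,\ \ell+d+\epsilon ny\ge2L}\mathrm EW_\gamma^s\le N^{-2},\qquad \sum_{\gamma:\ i\in\Gamma,\ f\ge j}\mathrm EW_\gamma^s\le CN^{-sj}\quad(j=1,2).$$
Sum the first bound and the bound for $j=2$ over all cells. Sum the bound for $j=1$ over the cells in (6). All three sums tend to zero.

We may thus assume that every clump has $d=0$, $\ell\le2L$, $|\Gamma|\le CL^2$, and $y\le CL/n$, and is of one of two types. A *border clump* has $f=0$, and so contains a root. Any other clump has $f=1$ and has no cell within distance $L^3$ of a border cell. It has no root, so it is a fragment $F$ forming one free component.

Consider such a fragment in $R$, and repair it as in Lemma 3. On $\mathcal E$, uniformly for $\theta\in J_R$,
$$\log\{\mathcal L_F(\theta)/\mathcal L_F(\lambda_R)\}=O\big(|F|\sqrt n\,Lu_R+n|F|u_R^2\big)=o(1).$$
If $F$ is a cluster, integrating out its rate therefore gives posterior odds against the repaired state of
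$$\{1+o(1)\}\,\mu_F\,p(\mathbf c)/p(\mathbf c').\tag{8}$$
If $F$ is the background, the same holds up to a bounded factor, with $g_0$ in place of $g$ in $\mu_F$. In that case the principal component of $R$ is a cluster only in $\mathbf c$, so $p(\mathbf c)/p(\mathbf c')\le Ce^{-\epsilon N^{\delta/2}}$. There are polynomially many fragments with $P(F)\le2KL$, and $\mathrm E\mu_F=1$. So this case is negligible.

Finally, a foreign cell is joined to a border cell by foreign cells of the same clump. This proves (i).

For (ii), the prior ratio in (8) is at most $h_F$. By Lemma 4(ii), the number of free fragments and their perimeters are bounded in posterior probability. Fix $x$. Let $\mathcal T_{Bj}$ be the set of states with no damaged component, the principal component of $B$ as background, exactly $j$ clumps that are free fragments in $\mathcal F_x$, and all other clumps having $f=0$ and $\ell\le2L$. Put $a_{Bj}=\Pi(\mathcal T_{Bj})$. For large $x$ and $J$, the sets with $j\le J$ carry all but an arbitrarily small posterior mass, with probability arbitrarily close to one.

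In a state of $\mathcal T_{Bj}$, the border clumps meeting or adjoining $R$ contain $O\{P(R)L^2\}=o(|R|)$ cells. In particular $b=B$ and $k=k_0+j$.

Repairing any one of the $j+1$ fragments maps $\mathcal T_{B,j+1}$ into $\mathcal T_{Bj}$. Conversely, take a state in $\mathcal T_{Bj}$ and any $F\in\mathcal F_x$ at distance more than $K$ from its $j$ fragments. All cells within distance $K$ of $F$ lie in one core. By Lemma 1(ii), this core stays connected when $F$ is removed, and it keeps more than half the cells of its true component. So making $F$ a cluster gives a state in $\mathcal T_{B,j+1}$. Only boundedly many members of $\mathcal F_x$ are excluded.

By (A5), the prior ratio for each such move is $\{1+o(1)\}h_{BF}$. Counting the moves in both directions and applying (8) and Lemma 4(iii), we obtain, uniformly in $B$,
$$(j+1)a_{B,j+1}=a_{Bj}\Big\{\sum_{F\in\mathcal F_x}h_{BF}G_F+o_p(1)\Big\}.$$
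Iterate this relation and let $x,J\to\infty$, using Lemma 4(i). Since $a_{B0}$ does not depend on $x$,
$$\sum_B\sum_{j\ge0}\big|\Pi(b=B,\ k=k_0+j)-a_{B0}\Phi_B^j/j!\big|\to0 .\tag{9}$$
Summing over $j$ gives $\sum_B|\Pi(b=B)-a_{B0}e^{\Phi_B}|\to0$, and (ii) follows.

For (iii), pass to subsequences on which $\Phi$ has a limit. If the limit is zero, (ii) gives $\Pi(k=k_0)\to1$. If it is positive and finite, (ii) and Lemma 4(i) keep $\Pi(k=k_0)$ away from both zero and one.

If $\Phi\to\infty$, replace $\alpha$ by $\alpha+\log\Phi\le L$, which makes the index equal to one. By (ii), the posterior odds of $k_0+1$ against $k_0$ are then bounded below with probability tending to one. Returning to $\alpha$ multiplies these odds by $\Phi$, so $\Pi(k=k_0)\to0$. ∎

We turn to the partition itself. For a transfer $(i,R)$, let $X_{iR}=\mathcal L_i(\lambda_R)/\mathcal L_i(r_i)$. Let $w^B_{iR}$ be $X_{iR}$ times the prior odds, relative to $\mathbf c_B$, of the model obtained by making that transfer. By (A5), $w^B_{iR}\asymp X_{iR}$.

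THEOREM 2: *Assume the conditions of Theorem 1 and* (A6).

(i) *$\Pi(\mathcal M)\to1$ if and only if $\Phi+\Theta\to0$. If $\Phi+\Theta\to\infty$, then $\Pi(\mathcal M)\to0$.*

(ii) *Uniformly in $B$, $\Pi(\mathbf c_B)=\{1+o_p(1)\}\pi_B\Pi(\mathcal M)$. If $n\to\infty$, then*
$$\Pi(\mathcal M)=\Big\{\sum_B\pi_B\,e^{\Phi_B}\prod_i\Big(1+\sum_Rw^B_{iR}\Big)\Big\}^{-1}+o_p(1),$$
*where the product is over border cells and the inner sum is over their transfers.*

(iii) *If $\alpha$ is bounded, then $\Pi(\mathcal M)\to1$ if and only if $\sum_in_i/(N^3\log N)\to\infty$.*

To establish Theorem 2, we use a standard tilting calculation of the type given by Bahadur and Ranga Rao (1960). Let $X$ be the sum of $X_{iR}$ over all transfers.

LEMMA 5: *For each transfer, $\mathrm E\min(X_{iR},1)\asymp n^{-1/2}e^{-n_iI(r_i,\lambda_R)}$. Moreover, $X=O_p(1)$ if $\Theta$ is bounded, $X\to0$ if and only if $\Theta\to0$, and $X\to\infty$ if $\Theta\to\infty$.*

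*Proof.* Let $s$ be the maximizer in $I=I(r_i,\lambda_R)$, and put $\tau=r_i^{1-s}\lambda_R^s$. The first-order condition shows that $X_{iR}=x_t:=(\lambda_R/r_i)^{t-n_i\tau}$ when $O_i=t$. Therefore
$$\mathrm E\min(X_{iR},T)=e^{-n_iI}\sum_t\mathrm{Po}(t;n_i\tau)\,x_t^{-s}\min(x_t,T).$$
The Poisson probabilities are at most $Cn^{-1/2}$, and the rest of the summand decays geometrically in both directions. For $T\ge1$, the sum is thus at most $CT^{1-s_0}n^{-1/2}$. For $T=1$, the term $t=\lceil n_i\tau\rceil$ is at least $\epsilon n^{-1/2}$.

The upper bound gives $\mathrm E\min(X,T)\le CT^{1-s_0}\Theta$. The lower bound and independence across cells give $\mathrm Ee^{-X}\le e^{-\epsilon\Theta}$. These two inequalities imply the remaining assertions. ∎

*Proof of Theorem 2.* The models in $\mathcal M$ differ only in the choice of background. So the first assertion of (ii) follows from the remark after (1). By passing to subsequences, we may assume that either $n>L^2$ or $n\le L^2$ throughout. In the first case $\Theta\to0$. In the second, on $\mathcal E$, moving a cell $i$ into $R$ multiplies the likelihood by $\{1+o(1)\}X_{iR}$, uniformly over rates in the windows.

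*Necessity.* Let $n\le L^2$. Given $\mathbf c_B$ and $\mathcal E$, Chebyshev's inequality for the gamma posterior shows that any two specified rates lie in their windows with probability at least $1/2$. By (A6), every transfer gives a model, and its posterior odds against $\mathbf c_B$ are at least $\epsilon X_{iR}$. These models are all distinct, so
$$\Pi(\mathcal M)\le(1+\epsilon X)^{-1}.$$
Also $\Pi(\mathcal M)\le\Pi(k=k_0)$. Lemma 5 and Theorem 1(iii) now give the necessity in (i) and its second assertion. When $\Phi+\Theta\to\infty$, both sides of the formula in (ii) tend to zero.

*The formula.* It remains to treat bounded $\Phi+\Theta$ with $n\to\infty$. By (9), $\sum_Ba_{B0}e^{\Phi_B}\to1$. So it suffices to prove
$$\sum_B\Big|a_{B0}-\Pi(\mathbf c_B)\prod_i\Big(1+\sum_Rw^B_{iR}\Big)\Big|\to0 .\tag{10}$$
Let $a_B^*$ be the posterior probability of $\mathbf c_B$ with every rate in its window. Damaged components are negligible, so $\sum_B\{\Pi(\mathbf c_B)-a_B^*\}\to0$. If $n>L^2$, the bound $y\le CL/n$ rules out border clumps, and $X\to0$. This gives (10).

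Let $n\le L^2$. By Lemmas 2 and 3(ii), the expected posterior probability on $\mathcal E$ of a border clump with two or more foreign cells is at most $\sqrt n\,\Theta e^{-\epsilon n}\to0$. A border clump with only one foreign cell consists of that cell alone. Indeed, every block has a cell adjacent to its core, and that cell must be foreign, so there is just one block. Any other cell in it would need a second root.

Hence only single transfers remain. Repairing them one at a time shows that a given set of $j$ transfers contributes at most $C^ja_B^*\prod X_{iR}$ to $a_{B0}$. Sets with more than $J$ members therefore contribute at most $a_B^*\sum_{j>J}(CX)^j/j!$. The same bound, without the factor $a_B^*$, holds for the corresponding terms in the expanded product in (10). These terms vanish as $J\to\infty$, since $X=O_p(1)$.

Fix $J$, and call two distinct cells *close* if they are within distance $K^5J^2+2$. By independence and Lemma 5,
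$$\mathrm E\sum_{i,i'\text{ close}}\ \sum_{R,R'}\min(X_{iR},1)\min(X_{i'R'},1)=O(\Theta e^{-\epsilon n})\to0 .$$
Since $X=O_p(1)$, sets containing close cells are negligible on both sides of (10).

Any set of at most $J$ transfers at distinct cells, no two of them close, yields a model. To see this, suppose that removing the cells leaves a part of some $R$ with at most $|R|/2$ cells. By (A1) and (A3), this part has at most $K^5J^2$ cells. By (A6), it adjoins two removed cells, which would then be close.

For such a set, the perimeter changes add, and the changes in $S_0$ are $o(1)$. It therefore contributes $\{1+o(1)\}a_B^*\prod w^B_{iR}$ to $a_{B0}$. This proves (10), and hence (ii).

*Sufficiency.* Suppose $\Phi+\Theta\to0$. If $k_0=0$, Theorem 1 gives $\Pi(\mathcal M)\to1$. If $k_0\ge1$, then $\Theta\to0$ forces $n\to\infty$, and the formula gives the same conclusion. This completes (i).

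For bounded $\alpha$, we have $\Phi\to0$ exactly when $n/(N^2L)\to\infty$, and then $\Theta\to0$. Since $\sum_in_i\asymp Nn$, part (iii) follows. ∎

The last theorem concerns arbitrary procedures. The perturbed maps in it are not required to satisfy (A3), (A4), or (A6).

THEOREM 3: *Assume* (A1)–(A4) *and $n\ge n_0$. There is a set of transfers at distinct, pairwise nonadjacent cells with the following property. Consider the rate vectors obtained by replacing $r_i$ by $\lambda_R$ for any subset of these transfers. For every estimator of the true partition, at least one of these vectors makes its probability of being correct at most $e^{-\epsilon\Theta}$.*

*Proof.* For each border cell, keep the transfer with the smallest exponent. The cells can be colored with $K+1$ colors so that neighbors differ. One color class then carries at least $\Theta/\{K(K+1)\}$ of the sum defining $\Theta$. Take its transfers.

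The resulting partition determines the subset, since it shows whether $i$ is joined to its neighbor in $R$. If the subset is drawn uniformly, identifying it is a collection of independent two-point tests. The best probability of success is $\prod\{1-\frac12\mathrm E\min(X_{iR},1)\}$, which is at most $e^{-\epsilon\Theta}$ by Lemma 5. ∎

*Remark.* If $k_0\ge1$, Theorems 1 and 2 remain true when the MCCF prior is mixed with a point mass of fixed weight $\omega<1$ on the null model. Relative to the MCCF posterior, the added mass is $\omega(1-\omega)^{-1}Z\,\Pi(k=0)$, where $Z=\sum_{\mathbf c}\exp\{-\sum_DS(D)\}$.

To bound $Z$, associate with each cluster $D$ the set left after deleting the component of the complement of $D$ that contains the background. This set and its complement are connected and are joined by at most $P(D)$ edges. The sets are distinct and determine the model. The count of cuts in Lemma 1 thus gives $Z\le\exp(CNe^{-\alpha})\le\exp(C\Phi\sqrt n)$.

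Every state of the null model has a clump with $d\ge\epsilon N^{\delta/2}$ and $y\ge1$. For bounded $\Phi$, Lemmas 2 and 3 give $\mathrm E\{1_{\mathcal E}\Pi(k=0)\}\le N\exp(-\epsilon N^{\delta/2}-\epsilon n)$, so the added mass tends to zero. When $\Phi\to\infty$, the added mass can only lower $\Pi(k=k_0)$ and $\Pi(\mathcal M)$.
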